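# AuditSearch: The Rating Scale Determines the Minimax Regret of Sequential Search with Tunable Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM cascade generates candidate responses, has each rated several times by a noisy judge, and returns one of them. We determine how fast the best cascade can be learned when the distributions of response quality and judge noise are arbitrary. With $K$ independent models, $T$ queries and a $d$-point rating scale, the minimax regret is $\tilde\Theta(K^{1/q}T^{1-1/q})$. Here $q=\max\{3,d-2\}$ if the learner sees only the ratings it buys, and $q=\max\{2,d-2\}$ if the truth about each probed response is revealed afterwards. The benchmark is the Bayes-optimal adaptive choice of model, fidelity and stopping time, with no limit on fidelity. Five points is therefore the finest scale on which $T^{2/3}$ regret is possible uniformly over costs. From five points on, ground truth does not improve the minimax exponent. Our algorithm, `AuditSearch`, learns posterior qualities from occasional repeated ratings and plans with optimistically calibrated ranks. Two lower bounds show that its dependence on both $K$ and $T$ is optimal up to logarithmic factors.

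## 1 Introduction

A model cascade must decide whether the response it holds is good enough, and it usually asks an LLM judge. Calling the judge more often makes the verdict more reliable and more expensive. Huang, Liu and Shan [1] formalized this as sequential search with *tunable evaluation fidelity*. They assume Gaussian qualities and Gaussian judge noise with a smooth variance curve, and give a regret bound of $\tilde{\mathcal O}(\mathrm{poly}(K)T^{3/4})$.

The Gaussian assumption supplies a formula that converts ratings into expected quality. Real judges offer no such formula. They return discrete ratings, and they may be consistent on one response and erratic on the next. The judge used in [1] rates on a five-point scale [18], and Appendix L.3 of [1] reports that its residuals are skewed and have heavier tails than a Gaussian. This leaves a basic question: *can the optimal cascade be learned from judge calls alone, without a noise model, and at what rate?*

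There are three difficulties. **First**, the reward is never observed. Even unlimited data at fidelity $n$ need not determine the expected quality of a response with $n$ ratings. **Second**, the whole histogram of ratings can be informative, and there are about $n^{d-1}$ histograms. Raising fidelity makes a single response easier to assess, but enlarges the function that must be learned. **Third**, the optimal policy changes its order and its fidelities as it goes, so an error about one model can affect all later decisions.

Our contributions are as follows.

- We determine the minimax regret in $K$ and $T$ for every scale size $d$, with and without ground truth (Theorem 3.2 and Table 1).
- We give an algorithm, `AuditSearch`, that attains these rates against the fully optimal policy. Its analysis shows that only a $(d-2)$-dimensional slice of the histograms is hard to learn for any one decision.
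- We prove lower bounds that isolate two obstacles. One is the price of repeated ratings. The other is the information in the shape of a histogram, and it persists with full feedback.
- If the benchmark sees only average ratings, as in [1], the judge-only rate is $\tilde\Theta(K^{1/3}T^{2/3})$ for every $d$.

Table 1: Exponent of $T$ in the minimax regret.

| Points on the scale | 2–4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|
| Judge-only feedback | 2/3 | 2/3 | 3/4 | 4/5 | 7/8 |
| Ground-truth feedback | 1/2 | 2/3 | 3/4 | 4/5 | 7/8 |
| Judge-only, average-based benchmark | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |

## 2 Related Work

**Online sequential search.** Learning versions of Pandora's box [2] were studied in [3, 4]. When opening a box reveals its value, Liu et al. [5] obtain the optimal $\tilde{\mathcal O}(\sqrt{KT})$ regret. We borrow the use of optimistic prize distributions from [4, 5], and variance-sensitive confidence bands from [5]. In those works there is one way to inspect a box, and its prize does not have to be inferred. The closest work is [1], from which we take the problem, the evaluator-aligned notion of quality, and the idea of sparse replication. Their Gaussian model and our discrete model are not nested. Ours follows the repeated-judging protocol of their AlpacaEval experiment.

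**Search with several inspection modes.** Once the searcher chooses how to inspect, index rules are in general suboptimal [6, 8], and planning can be NP-hard [7]. We therefore compete with the exact dynamic program and do not use the index rule stated in [1]. Staged inspection is studied in [9], and stopping rules for LLM inference in [19, 20].

**Empirical Bayes.** Robbins [10] observed that the posterior mean after $n$ binary trials depends on $n+1$ moments of the prior. Estimating posterior means from held-out replicates goes back to Johns [11]; see also [12]. We combine this idea with the analyticity of mixtures, familiar from [13], and with isotonic calibration [14]. The new steps are to localize the estimation error around a decision threshold and to control it over an adaptive search at all fidelities.

**Costly feedback and nonparametric bandits.** Paying for observations often leads to $T^{2/3}$ regret [15, 16]. Our second lower bound hides independent signs in many cells, a standard device in nonparametric problems [17]. Here there is no context and no smoothness assumption. The relevant dimension and resolution both come from repeated judging.

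## 3 Problem Formulation

**Observation model.** Fix $d\ge2$ and the scale $\mathcal Y=\{0,\frac1{d-1},\dots,1\}$. In round $t\in[T]$, the response of arm $i\in[K]$ has a latent rating distribution $P_{t,i}$ on $\mathcal Y$. It is drawn from an unknown, arbitrary prior $G_i$, independently across arms and rounds. Its quality $Q_{t,i}$ is the mean of $P_{t,i}$. Judge calls on the response return independent draws from $P_{t,i}$.

**Sequential policy and search costs.** A *probe* $(i,n)$ generates the response of arm $i$ and obtains $n\ge1$ ratings. It costs $g_i+cn$, where $g_i\ge0$ and $c>0$ are known. In each round the policy chooses probes adaptively, at most one per arm. It then returns a probed response, or a fallback of known quality $z_0\in[0,1]$.

Its utility is the returned quality minus all costs. Write $W(\pi)$ for the expected utility of a single-round policy, and $W^*=\sup_\pi W(\pi)$.

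**Feedback.** Under *judge-only feedback*, the learner sees only ratings. After returning a response, it may buy further ratings of the probed responses at price $c$ each. Under *ground-truth feedback*, it is also shown $P_{t,i}$, and hence $Q_{t,i}$, for every probed arm at the end of the round.

**Definition 3.1 (Regret).** Let $U_t$ be the learner's utility in round $t$, including the cost of further ratings. Then $\mathrm{Reg}_T=TW^*-\sum_t\mathbb E U_t$. The minimax regret is the infimum over learners of the supremum over priors, costs and fallbacks.

**Theorem 3.2 (Minimax Regret).** *Let $1\le K\le T$. Put $q=\max\{3,d-2\}$ under judge-only feedback, and $q=\max\{2,d-2\}$ under ground-truth feedback. There are constants $c_d,C_d>0$ such that the minimax regret lies between*

$$c_d\,K^{1/q}T^{1-1/q}\qquad\text{and}\qquad C_d\,\log^{C_d}(3T)\,K^{1/q}T^{1-1/q}.$$

The upper bound is Theorem 6.6. The lower bound follows from Theorems 7.1 and 7.2.

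**Notation.** Put $\ell=10\ln(2T)$. We write $A\lesssim B$ if $A\le C\ell^CB$ for a constant $C$ depending only on $d$. For a probe $(i,n)$, let $H$ be the histogram of its ratings and $\bar Y$ their average. Its *posterior score* is $m_{i,n}(H)=\mathbb E[Q\mid H]$. With $\Delta_n=\sqrt{\ell/n}$, Hoeffding's inequality gives

$$\mathbb P(|\bar Y-Q|>\Delta_n)\le2e^{-2\ell}.\tag{1}$$

For the upper bound we assume $d\ge3$, since the two-point scale is contained in the three-point scale.

## 4 Oracle Policy

Suppose that fidelity is at most $\bar n$, and that probe $(i,n)$ yields an observable prize $X_{i,n}\in[0,1]$. Call the best prize found so far the *incumbent*. With incumbent $z$ and unprobed arms $\mathcal U$, the optimal value is

$$V(z,\mathcal U)=\max\Big\{z,\ \max_{i\in\mathcal U,\ n\le\bar n}\mathbb E\,V(\max\{z,X_{i,n}\},\mathcal U\setminus i)-g_i-cn\Big\}.\tag{2}$$

Taking $X_{i,n}=m_{i,n}(H)$ gives the best utility $W^{\bar n}=V(z_0,[K])$ attainable with fidelity at most $\bar n$.

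Fix a maximizer in every state. Let $\iota(z,\mathcal U)$ be the probability that the incumbent is kept to the end. Thus $\iota=1$ if the maximizer stops. If it probes $(i,n)$, then

$$\iota(z,\mathcal U)=\mathbb P(X_{i,n}\le z)\,\iota(z,\mathcal U\setminus i).$$

**Lemma 4.1 (Shape of the Value).** *The function $V(\cdot,\mathcal U)$ is nondecreasing and convex, and $\iota(z,\mathcal U)$ is a subgradient at $z$. If each prize $X$ is replaced by a prize $X^+$ with $\mathbb E(X^+-x)^+\ge\mathbb E(X-x)^+$ for all $x$, then $V$ does not decrease.*

**Lemma 4.2 (Fidelity Truncation).** *Let a policy $\pi$ use fidelities $n_1,n_2,\dots$. For every integer $1\le n\le2T$,*

$$W^{n}\ge W(\pi)+c\,\mathbb E\sum_k(n_k-n)^+-3\Delta_n .$$

Both proofs are in Appendix A. Lemma 4.2 allows us to cap fidelity. It also shows that a good policy spends little on high-fidelity probes, so these probes can be audited often.

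## 5 `AuditSearch` for Online Learning

Set $\delta=(K/T)^{1/q}$, and let $\bar n$ be the least power of two that is at least $\delta^{-2}$. The *level* $b(n)$ of a fidelity $n$ is the least power of two that is at least $n$.

An *audit* of a probe at level $b$ obtains $2b$ fresh ratings of the same response. They are stored as one record in a list $\mathcal D_{i,b}$. Under judge-only feedback, a probe is audited with probability $\rho_b=\delta\sqrt b/2$. Under ground-truth feedback, $\rho_b=1$ and the ratings are simulated from $P_{t,i}$ for free.

> **Algorithm 1** `AuditSearch`
>
> Start with empty lists. For $t=1,\dots,T$:
> 1. *Model construction.* For each $i$ and $n\le\bar n$, use $\mathcal D_{i,b(n)}$ to build a rank rule and an optimistic prize $X^+_{i,n}$.
> 2. *Planning.* Solve (2) with these prizes.
> 3. *Execution and update.* Follow the maximizers in (2), valuing each response by its rank. Then audit each probe independently with probability $\rho_{b(n)}$.

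### 5.1 Phase 1: optimistic model construction

Fix $(i,n)$. From each record, take the histogram $H$ of the first $n$ ratings and the average $Y'$ of the next $n$. Then $\mathbb E[Y'\mid H]=m_{i,n}(H)$. Let $N=\lfloor|\mathcal D_{i,b(n)}|/2\rfloor$. The first $N$ records are used for scoring and the next $N$ for calibration.

**Scoring.** Partition the histograms into *slabs* according to $\lfloor\bar Y/\Delta_n\rfloor$. Let $Z$ be $Y'-\bar Y$ clipped to $[-2\Delta_n,2\Delta_n]$. Split the scoring records into $r$ groups of size $\lfloor N/r\rfloor$, where $r$ is the least odd integer with $r\ge15\ell$.

For each group and each slab, regress $Z$ on $H$ by least squares, using the piecewise polynomials of Lemma 6.1. Clip the fit to $[-2\Delta_n,2\Delta_n]$. The score $s(H)$ is $\bar Y$ plus the median of the $r$ fits. If $N<r$, set $s=\bar Y$.

**Ranking.** Sort the calibration records by decreasing score, breaking ties with independent uniform labels. The *rank* $u\in\{1,\dots,N+1\}$ of a new probe is its position when inserted into this list. Put $\tau_j=j/(N+1)$. Let $\hat A_j$ be the sum of $Y'$ over the first $\min\{j,N\}$ sorted records, divided by $N+1$.

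**Calibration.** For a sufficiently large constant $C$ depending on $d$, define the radius $\beta$ by

$$\beta^2=C\ell^C\,\frac{1+n^{(d-4)/2}}{N+1}.\tag{3}$$

Let $M$ be the least nondecreasing concave function on $[0,1]$ lying above $(0,0)$ and all points $(\tau_j,\hat A_j+2\beta\sqrt{\tau_j})$. Set

$$B_j=\min\{\tau_j,M(\tau_j)\},\qquad \mu_j=(N+1)(B_j-B_{j-1}).$$

Then $B_0=0$ and $1\ge\mu_1\ge\dots\ge\mu_{N+1}\ge0$. The optimistic prize is $X^+_{i,n}=\mu_J$, with $J$ uniform on $\{1,\dots,N+1\}$.

### 5.2 Phases 2 and 3: planning and execution

A response of rank $u$ is assigned the value $\mu_u$. It replaces the incumbent only if this value is strictly larger. When (2) prescribes stopping, the incumbent is returned.

The incumbent takes polynomially many values. For fixed $d$, the algorithm therefore uses $2^K\mathrm{poly}(T)$ arithmetic operations.

## 6 Theoretical Analysis

**Analysis roadmap.** We first bound the dimension of the regression problem in one slab (Lemma 6.1). This gives accurate ranks and optimistic prizes (Lemmas 6.2 and 6.3). We then bound the loss in one round and the cost of its audits (Lemmas 6.4 and 6.5), and sum over rounds.

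### 6.1 Estimation and optimism

Let $R=\sqrt\ell+1$. Two histograms lie in the same *cell* if they have the same vector $(\lfloor64dR\sqrt{h_y}\rfloor)_{y\in\mathcal Y}$. Let $\mathcal F_n$ be the space of functions that are polynomials of degree at most $\lceil\ell\rceil$ on each cell.

**Lemma 6.1 (Local Dimension).** *For every prior and every $n\le2T$, some $f\in\mathcal F_n$ satisfies $\mathbb E(f(H)-m(H))^2\lesssim e^{-\ell}$. The restriction of $\mathcal F_n$ to any slab has dimension $\lesssim n^{(d-2)/2}$.*

The proof is in Appendix B.

For a fresh probe, conditionally on the stored records, define

$$F_j=\mathbb P(u\le j),\qquad A_j=\mathbb E[Q\,\mathbf 1\{u\le j\}].$$

Also define

$$L(\tau)=\max\{\mathbb E[m(H)\varphi(H)]:\ 0\le\varphi\le1,\ \mathbb E\varphi(H)=\tau\}.$$

This is the most quality that can be collected by accepting a fraction $\tau$ of responses. It is concave, has slopes in $[0,1]$, and satisfies $L(0)=0$.

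**Lemma 6.2 (Clean Rounds).** *With probability $1-\mathcal O(T^{-6})$, in every round and for all $i,n,j$,*

$$|F_j-\tau_j|,\quad|A_j-L(\tau_j)|,\quad|\hat A_j-L(\tau_j)|\ \le\ \beta\sqrt{\tau_j}.\tag{4}$$

Call a round *clean* if (4) holds at its start. This property is determined by the past.

**Lemma 6.3 (Optimism).** *In a clean round, $B_j\le A_j+4\beta\sqrt{\tau_j}$ for all $j$, and the planned value satisfies $V(z_0,[K])\ge W^{\bar n}$.*

Both proofs are in Appendix C.

### 6.2 Regret bound

Let $\pi_t$ be the policy of round $t$ without its audits, and let $r_t=W^*-W(\pi_t)$. Let $S_t$ be the expected sum of $\beta^2$ over its probes, given the past.

**Lemma 6.4 (Single-Round Loss).** *In a clean round, $V(z_0,[K])-W(\pi_t)\le8\sqrt{S_t}+5S_t$.*

**Lemma 6.5 (Audit Overhead).** *The expected cost of the audits in round $t$, given the past, is $\lesssim r_t+\delta$.*

Both proofs are in Appendix D. In Lemma 6.4 the radii of different probes add in squares. This is what gives the optimal dependence on $K$.

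**Theorem 6.6 (Regret Bound).** *Under either kind of feedback, `AuditSearch` satisfies $\mathrm{Reg}_T\lesssim K^{1/q}T^{1-1/q}$.*

*Proof.* In a clean round, Lemmas 4.2, 6.3 and 6.4 give $r_t\lesssim\delta+\sqrt{S_t}+S_t$. A maximizer of (2) never makes a probe that costs more than 1. Hence $r_t\le K+1$ in every round, and rounds that are not clean contribute $\mathcal O(1)$ to $\sum_t\mathbb E r_t$. With $\Xi=\sum_t\mathbb ES_t$, Lemma 6.5 and Cauchy–Schwarz give

$$\mathrm{Reg}_T\lesssim T\delta+\sqrt{T\Xi}+\Xi.\tag{5}$$

A probe of arm $i$ at level $b$ adds a record with probability $\rho_b$. The expected sum of $1/(|\mathcal D_{i,b}|+1)$ over all such probes is therefore at most $(1+\ln T)/\rho_b$. By (3),

$$\Xi\lesssim K\sum_{b}\frac{1+b^{(d-4)/2}}{\rho_b},\tag{6}$$

where $b$ ranges over powers of two up to $2\delta^{-2}$.

The right side is $\lesssim K\max\{\delta^{-1},\delta^{4-d}\}$ under judge-only feedback, and $\lesssim K\max\{1,\delta^{4-d}\}$ under ground-truth feedback. In both cases this equals $K\delta^{2-q}=T\delta^2$. Substituting in (5) gives $\mathrm{Reg}_T\lesssim T\delta$. □

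**Corollary 6.7 (Averages and Fixed Prices).**

*(i) Against the best policy that sees only the average rating of each probe, Theorem 3.2 holds for every $d$ with $q=3$ under judge-only feedback and $q=2$ under ground-truth feedback.*

*(ii) Against $W^*$, for any price $c\le1$, judge-only regret $\lesssim c^{-\max\{0,d-5\}/6}K^{1/3}T^{2/3}$ is attainable.*

The proof is in Appendix E.

**Discussion and limitations.** The exponents above $2/3$ are worst-case rates over prices. By Corollary 6.7, they arise only when judge calls are cheap relative to the horizon and the benchmark uses the shape of the histogram.

As in [1], arms are independent, quality is the judge's expected rating, and fidelity is chosen once per probe. We do not treat a benchmark that can return to a response and rate it further before deciding. Planning is exponential in $K$, and the power of the logarithm grows with $d$. We make no empirical claims.

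## 7 Lower Bounds

**Theorem 7.1 (Price of Feedback).** *Let $d\ge2$ and $K\le T$. Every learner has an instance with regret at least $K^{1/3}T^{2/3}/128$ under judge-only feedback. Under ground-truth feedback, the corresponding bound is $\sqrt{KT}/128$.*

In these instances, one rating is enough to decide whether to keep a response. However, single ratings have the same law for every arm. Finding out which arm is worth probing requires second ratings, which have no value within the round.

**Theorem 7.2 (Price of a Fine Scale).** *Let $d\ge3$ and $K\le T$. Every learner has an instance with regret at least $c_d\,T(K/T)^{1/(d-2)}$. This holds even if $P_{t,i}$ is revealed for all arms after every round.*

The distributions with mean $1/2$ form a set of dimension $d-2$, and $n$ ratings can distinguish about $n^{(d-2)/2}$ points in it. We shift the mean at each point by a small multiple of $\pm n^{-1/2}$. The oracle recognizes the point and knows its sign. The learner has usually never seen that point before.

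Both proofs are in Appendix F.

## 8 Conclusion

The optimal choice of model, fidelity and stopping time can be learned from judge calls alone, with no model of the judge's noise. The minimax exponent is set by the number of points on the rating scale. Up to four points, the dominant cost is buying repeated ratings, and ground truth removes that cost. Beyond five points, the dominant cost is learning to interpret histograms, and ground truth does not remove it. At five points the two costs have the same order, $K^{1/3}T^{2/3}$.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

We use induction on $|\mathcal U|$. Monotonicity and convexity are preserved by (2).

If the maximizer at $z$ stops, the subgradient inequality reads $V(z',\mathcal U)\ge z'$, which holds. Otherwise, let it probe $(i,n)$, and write $X=X_{i,n}$ and $\mathcal U'=\mathcal U\setminus i$. By monotonicity and the induction hypothesis,

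$$\begin{aligned}V(z',\mathcal U)&\ge\mathbb E[V(X,\mathcal U')\mathbf 1\{X>z\}]+\mathbb P(X\le z)V(z',\mathcal U')-g_i-cn\\&\ge V(z,\mathcal U)+\iota(z,\mathcal U)(z'-z).\end{aligned}$$

Finally, $x\mapsto V(\max\{z,x\},\mathcal U')$ is nondecreasing and convex. It is thus a constant plus a nonnegative mixture of functions $(x-y)^+$. The last claim follows by induction. □

### A.2 Proof of Lemma 4.2

Simulate $\pi$ as follows. When it requests $n_k>n$ ratings, buy only $n$. Draw $\tilde P$ from the posterior given this observation, and generate the remaining ratings from $\tilde P$. For other probes put $\tilde P=P$.

The simulated run, together with the means $\tilde Q$ of the distributions $\tilde P$, has the law of a real run of $\pi$. The simulation saves $c\sum_k(n_k-n)^+$.

On a shortened probe, both $Q$ and $\tilde Q$ satisfy (1) with the same $\bar Y$. So, except with probability $4Ke^{-2\ell}$, all probed arms have $|Q-\tilde Q|\le2\Delta_n$. The loss in quality is at most $2\Delta_n+4Ke^{-2\ell}\le3\Delta_n$. □

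## B Proof of Lemma 6.1: local dimension

**Restricting the prior.** Choose a reference histogram $h^0$ in each cell. Call a distribution $p$ *compatible* with the cell if $|\sqrt{np_y}-\sqrt{h^0_y}|\le R$ for all $y$.

The Chernoff bound and the inequality $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give

$$\mathbb P\big(|\sqrt{H_y}-\sqrt{nP_y}|>\sqrt\ell\big)\le2e^{-\ell}.$$

Hence $P$ is compatible with the cell of $H$, except with probability $2de^{-\ell}$.

Let $\tilde m(h)$ be the mean of $Q$ given $H=h$ and compatibility, or zero if that event is null. Then $|m(h)-\tilde m(h)|$ is at most the conditional probability of incompatibility. Therefore $\mathbb E(m-\tilde m)^2\le2de^{-\ell}$.

**Polynomial approximation.** If $h^0+\zeta$ lies in the cell of $h^0$, then

$$|\zeta_y|\le\frac{2\sqrt{h^0_y}+1}{64dR}.$$

When $\sqrt{h_y^0}<2R$, this forces the integer $\zeta_y$ to be zero. For each other coordinate, put $\lambda_y(p)=\ln(np_y/h^0_y)$. Compatibility gives $|\lambda_y(p)|\le4R/\sqrt{h_y^0}$. Summing over these coordinates, $|\langle\zeta,\lambda(p)\rangle|\le1/4$.

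Let $\nu$ be the measure $\prod_yp_y^{h^0_y}\,dG(p)$ restricted to compatible $p$. If $\nu=0$, then $\tilde m=0$ on the cell. Otherwise, Bayes' rule gives $\tilde m(h^0+\zeta)=\phi(1)$, where

$$\phi(t)=\frac{\int Q(p)\,e^{t\langle\zeta,\lambda(p)\rangle}\,d\nu}{\int e^{t\langle\zeta,\lambda(p)\rangle}\,d\nu}.$$

For complex $|t|\le2$, each exponential is within $e^{1/2}-1$ of 1. So $\phi$ is analytic on this disc, and $|\phi|\le e^{1/2}/(2-e^{1/2})<5$.

The $k$-th Taylor coefficient of $\phi$ is a homogeneous polynomial of degree $k$ in $\zeta$. By Cauchy's estimate, its absolute value is at most $5\cdot2^{-k}$. Truncating at degree $\lceil\ell\rceil$ approximates $\tilde m$ within $5\cdot2^{-\ell}$ on the cell. This proves the first claim.

**Counting cells in a slab.** Classify histograms by their largest coordinate $y'$, their second largest coordinate $y''$, and the power of two $v$ with $v\le h_{y''}+1<2v$. There are $\lesssim1$ classes. Fix one.

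The other $d-2$ coordinates are less than $2v$, so their cell indices have $\lesssim v^{(d-2)/2}$ possible values. Fixing these indices determines those coordinates to within $\mathcal O(\sqrt n)$.

The total count is $n$, and the slab determines the total score to within $n\Delta_n$. Since $|y'-y''|\ge1/(d-1)$, these two constraints confine $h_{y'}$ and $h_{y''}$ to intervals of length $\lesssim\sqrt n$.

Because $h_{y'}\ge n/d$, its index has $\lesssim1$ possible values. The index of $h_{y''}$ has $\lesssim\sqrt{n/v}$ possible values. The class therefore meets $\lesssim v^{(d-3)/2}\sqrt n\lesssim n^{(d-2)/2}$ cells in the slab. Each cell contributes dimension $\lesssim1$. □

## C Proofs of Lemmas 6.2 and 6.3

The decisions to probe a response, to use a given fidelity, and to audit it are all independent of that response. Hence each list $\mathcal D_{i,b}$ is an initial segment of an i.i.d. sequence.

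We prove (4) for fixed $(i,n,N)$ with failure probability $\mathcal O(Te^{-\ell})$. A union bound over the $\mathcal O(T^3)$ triples then gives Lemma 6.2. The case $N=0$ is immediate from $\beta\ge1$. Write $\Delta=\Delta_n$.

### C.1 Accuracy of the score in a slab

Let $m^\circ(H)=\bar Y+\mathbb E[Z\mid H]$. Then

$$|m^\circ-\bar Y|\le2\Delta,\qquad|s-\bar Y|\le2\Delta,\qquad\mathbb E|m-m^\circ|\le4e^{-2\ell},\tag{7}$$

where the last bound follows from (1).

We use the following consequence of [21, Theorem 11.3]. Let $|Z|\le a$, with regression function $f_0$, and let $\mathcal F$ be a linear space of dimension $D$. Let $\hat f$ be the least-squares fit over $\mathcal F$ from $k$ i.i.d. samples, clipped to $[-a,a]$. Then, for a universal constant $C_0$,

$$\mathbb E\|\hat f-f_0\|_2^2\le C_0a^2\frac{D(1+\ln k)}k+8\inf_{f\in\mathcal F}\|f-f_0\|_2^2 .$$

Apply this in one slab, setting the response and the functions to zero outside it. The space $\mathcal F_n$ contains $\bar Y$. So, by Lemma 6.1 and (7), each group's fit has expected squared error at most some $\eta$ with

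$$\eta\lesssim\frac{\Delta^2n^{(d-2)/2}}{N+1}\lesssim\frac{n^{(d-4)/2}}{N+1}.$$

Call a group *good* if its squared error is at most $16\eta$. By the Markov and Hoeffding inequalities, at least $3r/4$ groups are good, except with probability $e^{-\ell}$.

At any histogram, at least half of the fits have absolute error at least that of the median. At least $r/4$ of these fits are good. Integrating, the median has squared error at most $64\eta$. Thus, simultaneously for all slabs $I$,

$$\mathbb E[(s-m^\circ)^2\mathbf 1\{H\in I\}]\lesssim\frac{n^{(d-4)/2}}{N+1}.\tag{8}$$

If $N<r$, then (8) follows directly from (7).

### C.2 Only a bounded number of slabs affect a decision

Fix the score $s$. For a fresh probe, let $u^*$ be the probability that an independent probe is ordered above it by score and tie-breaking label. Then $u^*$ is uniform on $[0,1]$. Define $A(\tau)=\mathbb E[Q\mathbf 1\{u^*\le\tau\}]$. Clearly $A(\tau)\le L(\tau)$, with equality at $\tau=1$.

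Fix $0<\tau<1$. The rule $\varphi(h)=\mathbb P(u^*\le\tau\mid H=h)$ thresholds $s$ at

$$x=\inf\{y:\mathbb P(s>y)\le\tau\}.$$

Let $\varphi^\circ$ be the corresponding rule of mass $\tau$ for $m^\circ$, with threshold $x^\circ$. By (7), $|s-m^\circ|\le4\Delta$, so $|x-x^\circ|\le4\Delta$.

The two rules can differ only if $s\le x$ and $m^\circ\ge x^\circ$, or if $s\ge x$ and $m^\circ\le x^\circ$. In either case $|\bar Y-x|\le6\Delta$. They therefore differ on at most 13 slabs.

We have $\mathbb E[s(\varphi^\circ-\varphi)]\le0$ and $\mathbb E(\varphi^\circ-\varphi)^2\le2\tau$. By (8) and Cauchy–Schwarz,

$$\mathbb E[m^\circ(\varphi^\circ-\varphi)]\le\mathbb E[(m^\circ-s)(\varphi^\circ-\varphi)]\lesssim\sqrt{\frac{\tau\,n^{(d-4)/2}}{N+1}}.$$

The rule $\varphi^\circ$ is optimal for $m^\circ$. Using (7) to pass from $m^\circ$ to $m$, we obtain

$$0\le L(\tau)-A(\tau)\lesssim\sqrt{\frac{\tau\,n^{(d-4)/2}}{N+1}}+e^{-2\ell}.\tag{9}$$

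### C.3 Calibration

The calibration records are independent of $s$. The variables $\mathbf 1\{u^*\le\tau\}$ and $Y'\mathbf 1\{u^*\le\tau\}$ have means $\tau$ and $A(\tau)$, and variances at most $\tau$.

Apply Bernstein's inequality at all multiples of $1/N$, and interpolate by monotonicity. Except with probability $\mathcal O(Te^{-\ell})$, both empirical means have error $\lesssim\sqrt{\tau/N}+1/N$ for every $\tau\in[0,1]$.

For $j\le N$, the number $F_j$ is the $j$-th smallest value of $u^*$ among these records. Also $F_{N+1}=1$, and $A_j=A(F_j)$ for all $j$. Evaluate the two bounds at $\tau=F_j$, and use $\tau_j\ge1/(N+1)$. This gives $F_j\lesssim\tau_j$ and

$$|F_j-\tau_j|+|\hat A_j-A_j|\lesssim\sqrt{\frac{\tau_j}{N+1}}.$$

The function $A$ is 1-Lipschitz. Combining these bounds with (9) proves (4) for a sufficiently large $C$ in (3). □

### C.4 Proof of Lemma 6.3

By (4), the nondecreasing concave function $L(\tau)+3\beta\sqrt\tau$ lies above all the points defining $M$. Hence

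$$B_j\le L(\tau_j)+3\beta\sqrt{\tau_j}\le A_j+4\beta\sqrt{\tau_j}.$$

Put $w=1/(N+1)$. For $j\ge1$ we have $\beta\sqrt{\tau_j}\ge w$, so (4) gives $B_j\ge\min\{\tau_j,L(\tau_j)+w\}$. This also holds for $j=0$.

Let $\tau=\tau_j+\theta w$ with $0\le\theta\le1$. Since $L(\tau)\le\tau$ and $L$ has slopes in $[0,1]$,

$$B_j\ge L(\tau)-\theta w,\qquad B_{j+1}\ge L(\tau)+(1-\theta)w.$$

So the linear interpolation of the points $(\tau_j,B_j)$ dominates $L$. Consequently, for every $x$,

$$\mathbb E(X^+-x)^+=\max_{j\ge0}(B_j-x\tau_j)\ge\max_\tau(L(\tau)-x\tau)=\mathbb E(m-x)^+.$$

Lemma 4.1 now gives $V(z_0,[K])\ge W^{\bar n}$. □

## D Proofs of Lemmas 6.4 and 6.5

### D.1 Single-round loss

Let $V$ and $\iota$ refer to the optimistic prizes. During the real run, let $z$ be the value assigned to the incumbent, and let $Q^{\rm inc}$ be its true quality. Define

$$\Phi=V(z,\mathcal U)+\iota(z,\mathcal U)(Q^{\rm inc}-z).$$

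Initially $\Phi=V(z_0,[K])$. When the policy stops, $\Phi=Q^{\rm inc}$.

**One probe.** Condition on the run so far, including $Q^{\rm inc}$. Suppose the next probe is $(i,n)$, and put $\mathcal U'=\mathcal U\setminus i$. Let $k$ be the number of ranks with $\mu_j>z$. Put $x_j=\mu_j$ for $j\le k$, and $x_{k+1}=z$. Define

$$a_j=\iota(x_j,\mathcal U'),\qquad\alpha_j=V(x_j,\mathcal U')-a_jx_j.$$

By Lemma 4.1, the line $\alpha_j+a_jx$ supports $V(\cdot,\mathcal U')$ at $x_j\in[0,1]$. Comparing consecutive lines at their points of contact gives

$$1\ge a_1\ge\dots\ge a_{k+1}\ge0,\qquad0\le\alpha_{j+1}-\alpha_j\le a_j-a_{j+1}.\tag{10}$$

After a rank $j\le k$, the new potential is $\alpha_j+a_jQ$. After any other rank, it is $D=\alpha_{k+1}+a_{k+1}Q^{\rm inc}$. With $F_0=A_0=0$, its expectation is

$$\mathbb E\Phi_{\rm new}=D+\sum_{j\le k}\big[(\alpha_j-D)(F_j-F_{j-1})+a_j(A_j-A_{j-1})\big].\tag{11}$$

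If we replace $(F_j,A_j)$ by $(\tau_j,B_j)$ in (11), we obtain exactly $\Phi+g_i+cn$. This follows from (2) and the recursion for $\iota$.

Put $\kappa_j=a_j-a_{j+1}$ for $j<k$, and $\kappa_k=a_k$. These weights are nonnegative and sum to at most 1. Let

$$\sigma=\sum_{j\le k}\kappa_j\tau_j=\sum_{j\le k}\frac{a_j}{N+1}.$$

This is the probability, in the optimistic model, that the new response is eventually returned.

Sum (11) by parts. The coefficient of $A_j$ is $\kappa_j$. The coefficient of $F_j$ is $\alpha_j-\alpha_{j+1}$ for $j<k$, and $\alpha_k-D$ for $j=k$. By (10), it has absolute value at most $\kappa_j$. Hence (4), Lemma 6.3 and Cauchy–Schwarz give

$$\Phi+g_i+cn-\mathbb E\Phi_{\rm new}\le5\beta\sum_{j\le k}\kappa_j\sqrt{\tau_j}\le5\beta\sqrt\sigma.\tag{12}$$

If $k=0$, the sums are empty and (12) holds with equality.

**Summing the selection probabilities.** Under uniform ranks, the next value of $\iota$ has mean $\sigma+(1-\tau_k)a_{k+1}=\sigma+\iota$. Under the real ranks, its mean differs from this by $\sum_{j\le k}(a_j-a_{j+1})(F_j-\tau_j)$. Therefore

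$$\mathbb E\iota_{\rm new}-\iota\ge\sigma-\beta\sqrt\sigma\ge\tfrac12(\sigma-\beta^2).$$

Since $\iota\in[0,1]$, summing over the at most $K$ probes gives $\mathbb E\sum\sigma\le2+S_t$.

Finally, sum (12) and apply Cauchy–Schwarz:

$$V(z_0,[K])-W(\pi_t)\le5\sqrt{S_t(2+S_t)}\le8\sqrt{S_t}+5S_t.\qquad\square$$

### D.2 Audit overhead

Audits are free under ground-truth feedback. Under judge-only feedback, let $k_b$ be the expected number of probes at level $b$. Their audits cost $2bc\rho_bk_b$ in expectation.

For $b\ge4$, these probes have fidelity greater than $b/2$. Lemma 4.2 with $n=b/4$ gives $cbk_b/4\le r_t+3\Delta_{b/4}$. The audit cost is then at most $8\rho_b(r_t+3\Delta_{b/4})\lesssim r_t+\delta$.

For $b\le2$, use $ck_b\le1-W(\pi_t)\le1+r_t$ and $\rho_b\le\delta$. There are $\lesssim1$ levels in total. □

## E Proof of Corollary 6.7

**(i)** Replace $H$ by $\bar Y$ throughout, and regress over all functions of $\bar Y$. A slab contains $\lesssim\sqrt n$ possible averages. So Lemma 6.1 holds with no approximation error and with the dimension bound for $d=3$.

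The simulation in Lemma 4.2 now draws $\tilde P$ from the posterior given the average, so it stays within the benchmark class. The remaining upper-bound proofs apply with the parameters for $d=3$. The lower bounds follow from Theorem 7.1, whose comparison policies use at most one rating.

**(ii)** The algorithm never uses fidelity above $1/c$, so (6) only needs levels $b\le2/c$. With $\psi=c^{-\max\{0,d-5\}/2}$, this gives $\Xi\lesssim K\psi/\delta$. Run the algorithm with $\delta=(K\psi/T)^{1/3}$ and apply (5). If this value exceeds 1, always return the fallback, which has regret at most $T$. □

## F Proofs of the lower bounds

### F.1 Proof of Theorem 7.1

**Instances.** Take $z_0=1/2$, $g_i=0$, $c=1/8$ and $\varepsilon\le1/32$. Ratings are Bernoulli with mean $Q$. Under the prior $G(w)$, the quality is $0$, $\frac12$ or $1$ with probabilities $w$, $1-2w$ and $w$.

In instance 0, all arms have $w=\frac14-2\varepsilon$. Instance $i$ changes only arm $i$, to $w=\frac14+2\varepsilon$. Note that

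$$\mathbb E(Q-\tfrac12)^+=\mathbb E[Q(Q-\tfrac12)]=w/2.$$

**Regret.** Let $N_j$ count the rounds in which arm $j$ is probed. Let $N_j'$ count those in which its response receives at least two ratings, including ratings bought afterwards.

The returned quality is at most $\frac12+\sum_{j\text{ probed}}(Q_{t,j}-\frac12)^+$. The decision to probe arm $j$ is independent of $Q_{t,j}$. Comparing with the fallback gives

$$\mathrm{Reg}^{(0)}_T\ge\sum_j\big(\varepsilon\,\mathbb E_0N_j+\tfrac18\mathbb E_0N_j'\big).$$

In instance $i$, consider the policy that buys one rating of arm $i$ and keeps the response exactly when that rating is 1. It earns $\frac12+\varepsilon$. Hence

$$\mathrm{Reg}^{(i)}_T\ge\varepsilon(T-\mathbb E_iN_i).$$

Suppose $\mathrm{Reg}^{(0)}_T\le\varepsilon T/4$. Then some arm $i$ satisfies both $\mathbb E_0N_i\le T/(4K)$ and $\mathbb E_0N_i'\le2\varepsilon T/K$.

**Information.** Bounding KL divergence by $\chi^2$ divergence, the two priors have KL divergence at most $300\varepsilon^2$.

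Under ground-truth feedback, the chain rule bounds the divergence between the histories in instances 0 and $i$ by

$$300\varepsilon^2\,\mathbb E_0N_i\le75\varepsilon^2T/K.$$

Under judge-only feedback, reveal $Q$ whenever a second rating is requested. This can only increase the divergence. The first rating is a fair coin under both priors. Given either value of that rating, the laws of $Q$ therefore have divergence at most $600\varepsilon^2$. The histories have divergence at most

$$600\varepsilon^2\,\mathbb E_0N_i'\le1200\varepsilon^3T/K.$$

Take $\varepsilon=(K/T)^{1/2}/32$ in the first case and $\varepsilon=(K/T)^{1/3}/32$ in the second. The divergence is then at most $1/8$. Pinsker's inequality gives $\mathbb E_iN_i\le T/4+T/4$, so $\mathrm{Reg}^{(i)}_T\ge\varepsilon T/2$.

Thus some instance has regret at least $\varepsilon T/4$. □

### F.2 Proof of Theorem 7.2

**Instances.** The distributions on $\mathcal Y$ with mean $1/2$ form a set of dimension $d-2$, with the uniform distribution in its relative interior.

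A grid in this set gives points $p^1,\dots,p^J$ with the following properties. They lie within Euclidean distance $1/(4d)$ of the uniform distribution, their pairwise distances are at least $12/\sqrt n$, and $J\ge\gamma_dn^{(d-2)/2}$ for a constant $\gamma_d>0$. Choose $n=\mathcal O_d((T/K)^{2/(d-2)})$ so that $J\ge32T/K$ and $n\ge144d$. Set

$$\theta=\frac1{\sqrt{128dn}},\qquad z_0=\frac12,\qquad g_i=0,\qquad c=\frac\theta{8Kn}.$$

Let $\mathbf e_0$ and $\mathbf e_1$ be the point masses at ratings 0 and 1. Draw independent uniform signs $\xi_{i,j}$ once, before the first round.

A response of arm $i$ is *live* with probability $1/K$. Otherwise its distribution is $\mathbf e_0$. A live response has a uniform type $j\in[J]$ and distribution

$$p^j+\xi_{i,j}\,\theta\,(\mathbf e_1-\mathbf e_0).$$

Its quality is $\frac12+\xi_{i,j}\theta$. All coordinates of this distribution are at least $1/(2d)$, and its distance from $p^j$ is less than $1/\sqrt n$. We bound the regret averaged over the signs.

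**The oracle.** Probe every arm at fidelity $n$, at total cost $\theta/8$. *Recognize* a response as type $j$ if its empirical distribution is at distance less than $6/\sqrt n$ from $p^j$. At most one type qualifies, and responses that are not live are never recognized.

Take the first recognized response. Return it if the sign of its recognized type is positive. In all other cases, return the fallback.

An empirical distribution has expected squared error at most $1/n$. So a live response is correctly recognized with probability at least $24/25$. Some response is live with probability at least $1-1/e$, and the first live response has a positive sign with probability $1/2$. The returned quality is never below $\frac12-\theta$. Hence

$$\mathbb E_\xi W^*\ge\frac12+\Big(1-\frac1e\Big)\Big(\frac12-\frac2{25}\Big)\theta-\frac\theta8\ \ge\ \frac12+\frac\theta8.\tag{13}$$

**The learner.** Reveal the rating distributions of all past responses. After each probe, also reveal whether the response is live and, if so, its type. Let $f_{t,i}$ be the fraction of the types of arm $i$ that have appeared before round $t$. Then $\mathbb Ef_{t,i}\le T/(KJ)\le1/32$.

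Let $\hat m_i$ be the learner's posterior mean for a probed response, under the uniform prior on signs. By independence, probes of other arms do not change it. The expected returned quality is thus at most $\frac12+\mathbb E\sum_{i\text{ probed}}(\hat m_i-\frac12)^+$.

Consider a probe of arm $i$ at any fidelity $n'$. There are three cases.

- A response that is not live contributes zero.
- A live response of a previously seen type contributes at most $\theta$.
- For a new type, the sign is still uniform. The expected contribution is $\theta/2$ times the total variation distance between the laws of $n'$ ratings under the two signs.

In the last case, the divergence per rating is at most $16d\theta^2$, by the $\chi^2$ bound. Pinsker's inequality bounds the contribution by $\theta^2\sqrt{2dn'}$.

The expected contribution of the probe, net of its cost, is therefore at most

$$\frac1K\Big(\theta f_{t,i}+\theta^2\sqrt{2dn'}-\frac{\theta n'}{8n}\Big)\le\frac1K\big(\theta f_{t,i}+4dn\theta^3\big)=\frac\theta K\Big(f_{t,i}+\frac1{32}\Big).$$

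The inequality maximizes over $n'$. The final expression is nonnegative, and each arm is probed at most once. Summing over arms gives $\mathbb EU_t\le\frac12+\theta/16$.

Together with (13), this shows that the average regret is at least $T\theta/16\ge c_dT(K/T)^{1/(d-2)}$. Some choice of signs has at least this regret. □
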